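# The Number of Sensors Needed for DCS with an Unknown K-Dimensional Common Support

Claude

*Autonomous unpublished manuscript*

## Setup

Let $x_1,\dots,x_J\in\mathbb R^N$ be signals, one per sensor. In the common sparse supports model of distributed compressed sensing (DCS) [1, 2], they all lie in one unknown $K$-dimensional coordinate subspace. Sarvotham et al. [1] showed that an average over the sensors finds this subspace as $J\to\infty$, however few measurements each sensor takes. Here the subspace is replaced by an unknown $K$-dimensional *set*, for which no basis or parametrization is given.

The signals are drawn independently from an unknown probability measure $\mu$ whose support $\Omega$ lies in the unit ball. For an integer $K\ge1$ and a constant $\Lambda\ge1$, write $\mu\in\mathcal P(K,\Lambda)$ if

$$\Lambda^{-1}r^K\le\mu(B(x,r))\le\Lambda r^K\qquad(x\in\Omega,\ 0<r\le1).\tag{1}$$

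This is Ahlfors regularity. It covers densities bounded above and below on compact manifolds, on finite unions of discs and on bi-Lipschitz images of a cube. It requires no smoothness.

Sensor $j$ reports

$$y_j=\Phi_jx_j+\sigma e_j .$$

The $M\times N$ matrix $\Phi_j$, with $1\le M\le N$, and the noise vector $e_j$ have independent $\mathcal N(0,1)$ entries. They are independent across sensors and independent of the signals. The decoder knows $K$, $\Lambda$ and the pairs $(\Phi_j,y_j)$.

Errors in $\Omega$ are measured by the Hausdorff distance $d_H$. Errors in $\mu$ are measured by $W_\beta(\mu,\nu)=(\inf E\|x-x'\|^\beta)^{1/\beta}$, where the infimum is over couplings of $\mu$ and $\nu$. The positive constants $c,C$ depend only on $K$, $\Lambda$ and, where it appears, $\beta$.

The number of sensors needed for accuracy $\varepsilon$ will be expressed through

$$J^*(\varepsilon)=\Big(\frac NM+\log\frac1\varepsilon\Big)\varepsilon^{-K}D(\varepsilon),\qquad
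D(r)=\begin{cases}\max\{1,r^{-(K-M)}\}&M<K,\\ \max\{1,\log(1/r)\}&M=K,\\ 1&M>K.\end{cases}$$

## Recovery

Put $a=M/2$ and $(a)_i=a(a+1)\cdots(a+i-1)$. For a trial point $z\in\mathbb R^N$ and a scale $r>0$, define

$$\theta_r(z)=\frac1J\sum_{j=1}^Jh\Big(\frac{\|y_j-\Phi_jz\|^2}{Mr^2}\Big),\qquad h(v)=e^{-v}\sum_{i=0}^K\binom Ki\frac{(-v)^i}{(a)_i}.\tag{2}$$

The oscillation of $h$ cancels the contribution of distant signals that happen to project near $z$.

**Theorem 1** *Let $\xi=(\|x-z\|^2+\sigma^2)/r^2$. For every probability measure $\mu$,*

$$E\theta_r(z)=\int(1+\xi/a)^{-a-K}\,d\mu(x).$$

*If $\mu\in\mathcal P(K,\Lambda)$ and $\sigma\le r\le1$, then for a constant $c_0>0$ and all $R\ge1$,*

$$\begin{aligned}
E\theta_r(z)&\le CR^{-K}r^K&&\text{if }\operatorname{dist}(z,\Omega)\ge Rr,\\
E\theta_r(z)&\ge c_0r^K&&\text{if }\operatorname{dist}(z,\Omega)\le2r,\\
\operatorname{Var}\theta_r(z)&\le Cr^KD(r)/J&&\text{for all }z.
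\end{aligned}$$

**Theorem 2** *Let $\mu\in\mathcal P(K,\Lambda)$, $0<\varepsilon\le1/10$, $\sigma\le c\varepsilon$ and $J\ge CJ^*(\varepsilon)$. There is an algorithm that, with probability at least $1-\varepsilon$, returns a finite set $Z$ with $d_H(Z,\Omega)\le\varepsilon$. It uses at most $CJ^2MN^2$ real operations, counting an eigendecomposition as $N^3$.*

**Theorem 3** *Let $K\ge3$ and $0<\beta<1$. Under the hypotheses of Theorem 2, with constants that also depend on $\beta$, there is an algorithm that returns a probability measure $\nu$ with $W_\beta(\nu,\mu)\le\varepsilon$ with probability at least $1-\varepsilon$. It runs in polynomial time for fixed $K,\Lambda,\beta$.*

**Theorem 4** *Let $N\ge K+3$ and $\varepsilon\le c$, and let $\Lambda$ exceed a constant depending on $K$. Consider any decoder that succeeds with probability at least $9/10$ for every $\mu\in\mathcal P(K,\Lambda)$. The following hold even when $\sigma=0$.*

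*(a) If success means $d_H\le\varepsilon$, then $J\ge cJ^*(\varepsilon)$ for $M\ne K$, and $J\ge cJ^*(\varepsilon)/\log\log(1/\varepsilon)$ for $M=K$.*

*(b) If success means $W_\beta\le\varepsilon$, where $0<\beta<1$, then $J\ge c(N/M)\varepsilon^{-K}D(\varepsilon)$. The factor $D(\varepsilon)$ is omitted when $M=K$.*

**Corollary 1** *Suppose that $M\ge K+1$ and that the hypotheses of Theorem 2 hold. Then estimates $\hat x_j$ of all the signals can be computed within the same time bound, with*

$$\Pr[\|\hat x_j-x_j\|>t\varepsilon]\le\varepsilon+C(8/t)^{M-K}\qquad(t\ge16).$$

*The mean error is at most $C\varepsilon$ for $M\ge K+2$, and at most $C\varepsilon\log(1/\varepsilon)$ for $M=K+1$.*

**Remark 1** The bounds in Theorem 1 do not involve $N$, a feature shared with the statistic of [1].

**Remark 2** For fixed $K$ and $\Lambda$, Theorems 2 and 4 determine the number of sensors up to a constant, apart from a factor $\log\log(1/\varepsilon)$ at $M=K$. Uncompressed signals have the classical sample size $\varepsilon^{-K}\log(1/\varepsilon)$ [3]. Exactly $K+1$ measurements per sensor are needed to keep this dependence on $\varepsilon$. Below $K$, each lost measurement costs a factor $1/\varepsilon$. Even for $M=1$, the cost is only linear in $N$.

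Since $W_\beta\le W_1\le CW_\beta^\beta$, Theorems 3 and 4 also give the noiseless minimax $W_1$ rate $J^{-1/\max\{K,\,2K-M\}+o(1)}$. This holds for fixed $K\ge3$, $N\ge K+3$ and large $\Lambda$.

**Remark 3** Corollary 1 cannot extend to $M\le K$, even when $\mu$ is known. Take $\mu$ uniform on a sphere in $\mathbb R^{K+1}$. A signal and its reflection along a null direction of $\Phi_j$ in that subspace are then equally likely.

**Remark 4** The closest earlier work is by Tachella, Chen and Davies [4], who prove that a low-dimensional signal set is identifiable from unlimited compressed data. Identifiability of $\mu$ also underlies [5]. Finite-sample results are known for coordinate supports [6], covariances [7] and finite mixtures [8, 9]. Nonparametric rates for $M=1$ are known for densities on $\mathbb R^N$, and their exponents deteriorate with $N$ [10]. Compressive recovery on manifolds [11] assumes that the manifold, or an approximation of it, is given. To my knowledge, the minimax sample sizes above are new.

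**Remark 5** Several ingredients have precedents. Thresholding a deconvolution kernel is used for noisy manifolds in [12]. Fourier statistics of residuals, combined with a search in a spectrally estimated subspace, are used for finite mixtures in [8]. Theorem 3 draws on random Fourier features [13] and on the multiscale approach to Wasserstein distances [14].

**Remark 6** The constants grow very quickly with $K$, especially in the running time. The results therefore do not improve on [6] for coordinate supports. They also make no use of any additional smoothness of $\Omega$.

## Proof of Theorem 1

Given a signal $x$, the residual $w=y-\Phi z$ equals $\rho f$, where $\rho^2=\|x-z\|^2+\sigma^2$ and $f\sim\mathcal N(0,I_M)$. The argument of $h$ in (2) is therefore $v=\xi\|f\|^2/M$. We average first over $f$ and then over $x$. Write $k(\xi)=(1+\xi/a)^{-a-K}$ and $M'=\min\{M,K+1\}$.

**Lemma 1** *We have $E[h(v)\mid x]=k(\xi)$ and $E[e^{-v}\mid x]=(1+\xi/a)^{-a}$.*

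**Proof of Lemma:** Put $t=\xi/a$. Then $v/t$ has the Gamma distribution of shape $a$, so $E[e^{-v}v^i\mid x]=(a)_i\,t^i(1+t)^{-a-i}$. By the binomial theorem,

$$E[h(v)\mid x]=(1+t)^{-a}\Big(1-\frac t{1+t}\Big)^K=(1+t)^{-a-K}.\qquad\square$$

**Lemma 2** *For $\mu\in\mathcal P(K,\Lambda)$ and all $z$ and $r>0$,*

$$\int\min\Big\{1,\frac{r^{M'}}{\|x-z\|^{M'}}\Big\}d\mu\le Cr^KD(r),\qquad\int\Big(1+\frac{\|x-z\|^2}{r^2}\Big)^{-K}d\mu\le Cr^K.$$

*For $R\ge1$, the region $\|x-z\|\ge Rr$ contributes at most $CR^{-K}r^K$ to the second integral.*

**Proof of Lemma:** By (1), every ball of radius $t$ has mass at most $\min\{1,\Lambda(2t)^K\}$, wherever its center lies. Split $\mathbb R^N$ into dyadic shells around $z$. The first integral is at most $C\sum_{i\ge0}2^{-iM'}\min\{1,(2^ir)^K\}\le Cr^KD(r)$. In the second, the shell of radius $2^iRr$ contributes at most $Cr^K(2^iR)^{-K}$, and $B(z,r)$ contributes at most $Cr^K$. $\square$

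The next two bounds are uniform in $M$. Since $(1+\xi/s)^s$ increases with $s$ and $a\ge1/2$,

$$e^{-(1+2m)\xi}\le(1+\xi/a)^{-a-m}\le(1+\xi/m)^{-m}\qquad(m\ge1).\tag{3}$$

Since $(a)_i\ge1/2$,

$$|h(v)|+|h'(v)|+v|h''(v)|\le Ce^{-v/2}.\tag{4}$$

### Statistics of $\theta_r(z)$ when $z$ is far from $\Omega$

Lemma 1 gives the formula for the mean. By (3), $k(\xi)\le C(1+\xi)^{-K}$. Lemma 2 then gives $E\theta_r(z)\le CR^{-K}r^K$.

### Statistics of $\theta_r(z)$ when $z$ is near $\Omega$

Let $x_0\in\Omega$ be within $2r$ of $z$. On $B(x_0,r)$ we have $\xi\le10$, so (1) and (3) give $E\theta_r(z)\ge c_0r^K$.

For the variance, let $z$ be arbitrary. We have $(1+\xi/a)^{-a}\le(1+2\xi/M')^{-M'/2}$, so Lemmas 1 and 2 give

$$Q:=Ee^{-v}\le Cr^KD(r).\tag{5}$$

By (4), $\operatorname{Var}\theta_r(z)\le CQ/J$. $\blacksquare$

## Proof of Theorem 2

Thresholding $\theta_r$ over all of $\mathbb R^N$ would take exponential time. We instead halve the scale repeatedly. At each scale, the Hessian $H_r(z)=r^2\nabla^2\theta_r(z)$ confines the search to subspaces of bounded dimension.

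Differentiating the mean in Theorem 1 shows that $EH_r(z)$ is a multiple of the identity plus

$$\Sigma_r(z)=\frac4{r^2}\int k''(\xi)\,(x-z)(x-z)^T\,d\mu(x).$$

Here $k''(\xi)$ equals $(1+\xi/a)^{-a-K-2}$ times a factor in $[1,C]$. Hence $\Sigma_r(z)\succeq0$, and (3) and Lemma 2 give $\operatorname{tr}\Sigma_r(z)\le Cr^K$.

**Lemma 3** *Fix $z$, $r\le1$, $t\ge1$ and $0<\delta\le1$. If $J\ge C\delta^{-2}(N/M+t)\,r^{-K}D(r)$, then with probability at least $1-Ce^{-t}$,*

$$|\theta_r(z)-E\theta_r(z)|\le\delta r^K,\qquad\|H_r(z)-EH_r(z)\|\le\delta r^K.$$

**Proof of Lemma:** We use Bernstein's inequality in a Hilbert space [15]. If i.i.d. variables satisfy $E\|X\|^m\le m!\,C^mQ$ for all $m\ge2$, then with probability at least $1-2e^{-t}$ their average is within

$$C'\big(\sqrt{Qt/J}+t/J\big)\tag{6}$$

of its mean.

This applies whenever $\|X\|\le Ce^{-v/2}(1+\|f\|^2/M)$. Indeed, given $x$, the factor $e^{-v}$ decreases with $\|f\|$, so

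$$E\big[e^{-v}(1+\|f\|^2/M)^m\big]\le Q\,E(1+\|f\|^2/M)^m\le m!\,C^mQ .$$

In particular (6) applies to $\theta_r(z)$. It also shows that

$$A:=\frac1J\sum_je^{-v_j}(1+\|f_j\|^2/M)\le C(Q+t/J).$$

One sensor contributes $\Phi^TB\Phi$ to the average $H_r(z)$, where

$$B=\frac1M\Big(4vh''(v)\frac{ff^T}{\|f\|^2}+2h'(v)I\Big),\qquad\|B\|\le\frac{Ce^{-v/2}}M .$$

Put $b=(x-z)/\rho$ and $S=(I-bb^T)^{1/2}$. Given $(x,f)$, the matrix $\Phi$ is distributed as $fb^T+GS$, with $G$ a standard Gaussian matrix. Therefore

$$E[\Phi^TB\Phi\mid x,f]=(f^TBf-\operatorname{tr}B)\,bb^T+(\operatorname{tr}B)\,I .$$

The bound (6) applies to the first term in Frobenius norm, and to the scalar $\operatorname{tr}B$.

It remains to control the fluctuation about this conditional mean. For a fixed unit vector $\zeta$, its quadratic form is distributed as

$$2\langle b,\zeta\rangle\|S\zeta\|\,f^TBg+\|S\zeta\|^2(g^TBg-\operatorname{tr}B),\qquad g\sim\mathcal N(0,I_M).$$

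We have $\sum_j(\|B_jf_j\|^2+\|B_j\|_F^2)\le CJA/M$ and $\|B_j\|\le C/M$. By the Gaussian tail bound and the Hanson–Wright inequality [16], with conditional probability at least $1-4e^{-s}$ the average over $j$ has absolute value at most

$$C\Big(\sqrt{\frac{As}{MJ}}+\frac s{MJ}\Big).$$

Take $s=t+N\log9$ and a union bound over a $1/4$-net of the unit sphere. The total deviation is then bounded by (6) with $t+N/M$ in place of $t$. The lemma follows from (5). $\square$

### The algorithm

We may assume that $\varepsilon$ is a power of $1/2$. Fix $R\ge2$ so that the first bound in Theorem 1 is at most $c_0r^K/3$. Put $\eta=1/(16R)$ and assume $\sigma\le\eta\varepsilon$. The constant integer $\kappa$ is chosen below.

Start with $Z_1=\{0\}$. For $r=1,\tfrac12,\dots,2\varepsilon$, take two new batches of sensors and do the following.

1. For each $z\in Z_r$, compute $H_r(z)$ from the first batch. Let $V_z$ be the span of its top $\kappa$ eigenvectors, or all of $\mathbb R^N$ if $N\le\kappa$. Take as candidates an $\eta r$-net of $(z+V_z)\cap B(z,r)$ with at most $C$ points.
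2. Using the second batch, keep the candidates $z'$ with $\theta_{\eta r}(z')\ge\frac23c_0(\eta r)^K$.
3. Let $Z_{r/2}$ be a maximal $r/4$-separated subset of the kept points.

The output is $Z=Z_\varepsilon$.

### Correctness

Suppose that the conclusion of Lemma 3 holds for every statistic evaluated, with a small constant $\delta<c_0/3$. We show by induction that, for $r\le1/2$,

$$\sup_{x\in\Omega}\operatorname{dist}(x,Z_r)\le r,\qquad\sup_{z\in Z_r}\operatorname{dist}(z,\Omega)\le r/8,\qquad Z_r\text{ is }r/2\text{-separated}.\tag{7}$$

The induction step uses only the first property, which also holds for $Z_1$.

Let $x\in\Omega$, and let $z\in Z_r$ be within $r$ of $x$. Suppose that $\operatorname{dist}(x-z,V_z)>\eta r$. Let $\zeta$ be the unit vector along the component of $x-z$ orthogonal to $V_z$. Every $x'\in B(x,\eta r/2)$ has $\langle x'-z,\zeta\rangle\ge\eta r/2$ and $\xi\le5$. By (1) and (3), $\zeta^T\Sigma_r(z)\zeta\ge c_1r^K$ for a constant $c_1>0$.

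Adding a multiple of the identity does not change eigenvectors. Weyl's inequality therefore gives

$$\zeta^T\Sigma_r(z)\zeta\le\lambda_{\kappa+1}(\Sigma_r(z))+2\delta r^K\le(C/\kappa+2\delta)\,r^K .$$

For large $\kappa$ and small $\delta$, this is a contradiction.

Some candidate is therefore within $2\eta r$ of $x$. By Theorem 1 it is kept, and every kept point is within $R\eta r=r/16$ of $\Omega$. Since $2\eta r+r/4\le r/2$, the set $Z_{r/2}$ satisfies (7).

### Number of sensors

Let $r/2\le s\le4$, and let $Y$ be an $s$-separated subset of $Z_r$. The nearest points of $\Omega$ to the elements of $Y$ are $s/2$-separated. Applying (1) to disjoint balls of radius $s/5$ around them gives

$$|Y\cap B(x,t)|\le C(1+t/s)^K\qquad(x\in\mathbb R^N,\ t>0).\tag{8}$$

In particular $|Z_r|\le Cr^{-K}$. The algorithm stops and returns $\{0\}$ if this bound fails or $Z_r$ is empty. It thus evaluates at most $C\varepsilon^{-K}$ statistics, each at a point independent of the batch being used.

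Taking $t=C\log(1/\varepsilon)$ in Lemma 3 makes the total failure probability at most $\varepsilon$. The batch sizes sum to at most

$$C\Big(\frac NM+\log\frac1\varepsilon\Big)D(\varepsilon)\sum_rr^{-K}\le CJ^*(\varepsilon).$$

Each evaluation costs $O(JMN^2+N^3)$ operations. Since $N\le JM$ and $\varepsilon^{-K}\le J$, the time bound follows. $\blacksquare$

## Proof of Corollary 1

Split the sensors into two halves and run the algorithm on each. For sensor $j$, let $Z$ be the output of the other half, and put

$$\hat x_j=\arg\min_{z\in Z}\|y_j-\Phi_jz\| .$$

Condition on $x_j$ and on a set $Z$ satisfying (7).

Some $z_0\in Z$ has residual $w_0\sim\mathcal N(0,\rho_0^2I)$ with $\rho_0\le2\varepsilon$. Let $\|z-x_j\|\ge s\varepsilon$ with $s\ge16$. The residual of $z$ is $w=\rho g$, with $\rho\ge s\varepsilon$ and $g\sim\mathcal N(0,I_M)$.

Gaussian regression gives $w_0=\gamma w+\rho'g'$, where $|\gamma|\le1/2$, $\rho'\le\rho_0$, and $g'$ is an independent copy of $g$. Hence $\|w\|\le\|w_0\|$ implies $\|g\|\le\lambda\|g'\|$ with $\lambda=4/s$. This event has probability at most

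$$E\exp\Big(\frac{\lambda^2\|g'\|^2-\|g\|^2}{4\lambda^2}\Big)\le(2\lambda)^M=(8/s)^M .$$

By (8), at most $Cs^K$ points of $Z$ lie within $2s\varepsilon$ of $x_j$. Summing over $s=t,2t,4t,\dots$ gives the tail bound. All errors are at most $3$, so integrating the tail gives the bounds on the mean. $\blacksquare$

## Proof of Theorem 3

Use half of the sensors to obtain $Z$ satisfying (7). With the other half we estimate the integrals of polynomially many Gaussian bumps, and then fit weights on $Z$ by linear programming. Below, $r$ ranges over the dyadic numbers in $[\varepsilon,2]$.

**Lemma 4** *From $Z$ one can construct families $\mathcal G_r$ of at most $\varepsilon^{-C}$ functions $\exp(-\|x-z_0\|^2/s^2)$, with $cr\le s\le r$, such that all probability measures $\nu,\nu'$ on $Z$ satisfy*

$$W_\beta^\beta(\nu,\nu')\le C\varepsilon^\beta+C\sum_rr^{\beta-K}\max_{g\in\mathcal G_r}\Big|\int g\,d(\nu-\nu')\Big| .$$

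**Proof of Lemma:** By Kantorovich duality, $W_\beta^\beta(\nu,\nu')$ is the maximum of $\int f\,d(\nu-\nu')$ over functions on $Z$ with $\beta$-Hölder constant at most $1$. Let $f$ attain it.

Let $Y_r$ be a maximal $r$-separated subset of $Z$, and put

$$g_{r,z}(x)=e^{-\|x-z\|^2/r^2},\qquad F_r=\sum_{z\in Y_r}g_{r,z},\qquad S_rf=\frac1{F_r}\sum_{z\in Y_r}f(z)\,g_{r,z}.$$

By (8), $F_r\le C$ and $\|\nabla F_r\|\le C/r$ everywhere. On $Z$ we have $F_r\ge e^{-1}$ and $|S_rf-f|\le Cr^\beta$. The same definitions at scale $4$ make $S_4f$ constant. Moreover,

$$S_rf-S_{2r}f=\frac{U_r}{F_rF_{2r}},\qquad U_r=\sum_{z\in Y_r,\ z'\in Y_{2r}}(f(z)-f(z'))\,g_{r,z}\,g_{2r,z'}.$$

Since $|f(z)-f(z')|\le\|z-x\|^\beta+\|x-z'\|^\beta$, the bound (8) gives $|U_r|\le Cr^\beta$ and $\|\nabla U_r\|\le Cr^{\beta-1}$.

On $Z$, the product $F_rF_{2r}$ takes values in a fixed compact subinterval of $(0,\infty)$. Choose a polynomial $P$ such that $1/t-P(t)$ and its derivative are at most $\delta$ in absolute value on that interval. Then, on $Z$,

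$$S_rf-S_{2r}f=U_rP(F_rF_{2r})+\phi_r ,$$

where $|\phi_r|\le C\delta r^\beta$ and $\phi_r$ has Lipschitz constant at most $C\delta r^{\beta-1}$. These constants do not depend on $\delta$. Because

$$\sum_r\min\{r^\beta,\ tr^{\beta-1}\}\le Ct^\beta\qquad(t>0),$$

we can fix $\delta$ so that $\sum_r\phi_r$ has Hölder constant at most $1/2$. Its integral against $\nu-\nu'$ is then at most $\frac12W_\beta^\beta(\nu,\nu')$.

Expand $U_rP(F_rF_{2r})$ into products of a bounded number of bumps, with centers $z_1,z_2,\dots$. Each product is a single bump of width in $[cr,r]$, multiplied by a number that is at most $\exp(-\max_i\|z_i-z_1\|^2/(8r^2))$. Let $\mathcal G_r$ consist of these bumps, which do not depend on $f$. By (8), the absolute values of the coefficients sum to at most $C|Y_r|r^\beta\le Cr^{\beta-K}$.

Finally, integrate

$$f=(f-S_\varepsilon f)+\sum_r(S_rf-S_{2r}f)+S_4f$$

against $\nu-\nu'$, and move the term $\frac12W_\beta^\beta$ to the left side. $\square$

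### Estimating the bumps

Keep only $M'$ measurements from each sensor. Let $g\in\mathcal G_r$ have center $z_0$ and width $s$, and put $\lambda=2\sqrt{r/\varepsilon}$. Let $\omega\in\mathbb R^{M'}$ be rotation invariant, with $T=\|\omega\|^2/2$ uniform on $[1-1/\lambda,\,1+1/\lambda]$. Define

$$h_\lambda(w)=E_\omega\cos\langle\omega,w\rangle,\qquad\hat g=\text{the average over the sensors of }h_\lambda\big((y_j-\Phi_jz_0)/s\big).$$

Given $x$, a summand has mean $Ee^{-T\rho^2/s^2}$, where $\rho^2=\|x-z_0\|^2+\sigma^2$. Since $ET=1$, Taylor's formula shows that this differs from $g(x)$ by at most

$$C(\lambda^{-2}+\sigma^2/s^2)\,e^{-\|x-z_0\|^2/(4s^2)}.$$

By Lemma 2, the bias of $\hat g$ is at most $C\varepsilon r^{K-1}$.

The density of $\omega$ is at most $C\lambda$, so Plancherel's identity gives $\int h_\lambda^2\le C\lambda$. Also $|h_\lambda|\le1$. The second moment of a summand is therefore at most

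$$\int\min\{1,\ C\lambda(s/\rho)^{M'}\}\,d\mu\le C\lambda r^KD(\varepsilon).$$

Apply Bernstein's inequality and a union bound over all the bumps. With probability at least $1-\varepsilon$, every $\hat g$ is within

$$C\big(\sqrt{\lambda r^K\varepsilon^K}+\varepsilon^K\big)\le C\varepsilon r^{K-1}$$

of its mean. The last inequality uses $K\ge3$.

### Fitting the weights

Let $\mu'$ be obtained from $\mu$ by moving each point to a nearest point of $Z$. Then $W_\beta(\mu,\mu')\le\varepsilon$. The mean value theorem and Lemma 2 give $|\int g\,d(\mu-\mu')|\le C\varepsilon r^{K-1}$ for $g\in\mathcal G_r$. Thus $\mu'$ satisfies the linear constraints

$$\Big|\int g\,d\nu-\hat g\Big|\le C\varepsilon r^{K-1}\qquad(g\in\mathcal G_r,\text{ all }r).$$

Output any probability measure $\nu$ on $Z$ that satisfies them. Lemma 4 gives

$$W_\beta^\beta(\nu,\mu')\le C\varepsilon^\beta+C\varepsilon\sum_rr^{\beta-1}\le C\varepsilon^\beta .$$

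Hence $W_\beta(\nu,\mu)\le C\varepsilon$ with probability at least $1-2\varepsilon$. Running the procedure with a small constant multiple of $\varepsilon$ gives the theorem. $\blacksquare$

## Proof of Theorem 4

We hide small discs next to a fixed background. For $M\le K$, the projection of the background masks them. For $M>K$, a disc's position still has order $N$ unknown coordinates, which take order $N/M$ sensors to measure.

Write $\mathbb R^N=\mathbb R^{K+1}\times\mathbb R^n$ with $n=N-K-1\ge2$, and regard $\mathbb R^K$ as a subspace of $\mathbb R^{K+1}$. Put $\ell=C_1\varepsilon$ for a large constant $C_1\ge10$. The *disc* with site $o\in\mathbb R^K$ and displacement $d\in\mathbb R^n$ is

$$\{(o+u,\,d):u\in\mathbb R^K,\ \|u\|\le\ell\},$$

with its uniform measure. Displacements are drawn uniformly from the sphere of radius $\ell$. The sites are the $L$ points of a grid that lie in the ball of radius $1/8$ in $\mathbb R^K$.

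We use two backgrounds.

- **Flat.** The uniform measure on the ball of radius $1/2$ in $\mathbb R^K$. The grid spacing is $4\ell$.
- **Nested.** The normalized area measure on all spheres in $\mathbb R^{K+1}$ that are centered at a site and have radius $2^{-i}\sqrt\ell\in[\ell,\sqrt\ell]$. The grid spacing is $4\sqrt\ell$, so the total area is of order one.

We also use two random models.

- **Model I.** One disc of mass $m=\ell^K$ sits at a uniformly random site. The rest of the mass is flat if $M<K$ and nested if $M=K$.
- **Model II.** Half of the mass is flat. Every site carries a disc of mass $m=1/(2L)\asymp\ell^K$, with independent displacements $d_i$.

These measures satisfy (1) with a constant depending only on $K$. To check the nested background, take a ball of radius $t\le\sqrt\ell$ centered on one of its spheres. The nearby spheres of radius at most $4t$ have total area $O(t^K)$, and the ball meets $O(1)$ larger spheres. Area of order $t^K$ is supplied either by the sphere through the center or by a concentric sphere of radius comparable to $t$. For $t>\sqrt\ell$, count sites. The discs have density of order one, lie within $O(\ell)$ of the background and have disjoint projections on $\mathbb R^K$, so adding them preserves (1).

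**Lemma 5** *Let $M\le K$. Consider the site and displacement of the disc in Model I. For $M<K$, consider also one displacement in Model II, given all the others. In either case, the mutual information with the data is at most $CJ\ell^K/D(\ell)$ if $M<K$, and at most $CJ\ell^K\log D(\ell)/D(\ell)$ if $M=K$.*

**Proof of Lemma:** Given $\Phi$, an observation has density $P=(1-m)p_0+mp$. Here $p$ comes from the disc in question, and $p_0$ does not depend on its parameters. The density $p_0$ is at least half the projected density of the background.

Let $\varphi$ be the standard normal density, and put $q=(1-m^2)p_0+m^2\varphi$ and $X=mp/q$. Then

$$\frac Pq\le\frac{1-m+X}{1-m^2},\qquad\int p_0X\le\frac m{1-m^2}.$$

Using $\log(1-m+X)\le X-m$ in the integral against $p_0$, we obtain

$$\int P\log\frac Pq\le4m^2+m\int p\log(1+X).$$

Since $q$ does not depend on the parameters, the information is at most $J\big(4m^2+mE\log(1+X)\big)$. The expectation is over $\Phi$ and a signal drawn from the disc.

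Let $F$ be the restriction of $\Phi$ to $\mathbb R^{k'}$, where $k'=K$ if $M<K$ and $k'=K+1$ if $M=K$. Put $\Delta=\det(FF^T)^{1/2}$. The density of $Fx$ at $y$ is $\Delta^{-1}$ times the density, at $F^+y$, of the orthogonal projection of $x$ on the row space of $F$.

The vector $\Phi d$ is independent of $F$. By the standard Wishart identity, $\|F^+\Phi d\|^2/\ell^2$ is distributed as a ratio $\chi^2_M/\chi^2_{k'-M+1}$ of independent variables.

*Case $M<K$.* Outside an event of probability $C\ell^{K-M+1}$, we have $\|F^+\Phi d\|\le1/8$. Then $\|F^+y\|\le3/8$, so $p_0(y)\ge c/\Delta$. Since $p\le C\ell^{-M}/\Delta$, it follows that $X\le C/D(\ell)$.

*Case $M=K$.* Outside an event of probability $C\ell^{1/2}$, we have $\|F^+\Phi d\|\le\ell^{3/4}$. Then $y$ lies in the image of at least $c\log(1/\ell)$ spheres around the site, so $p_0(y)\ge cD(\ell)/\Delta$.

In this case $p\le C\ell^{-K}/(\Delta|\zeta|)$, where $\zeta$ is the last coordinate of a unit null vector of $F$. Hence $X\le C/(D(\ell)|\zeta|)$. Since $\Pr[|\zeta|\le t]\le Ct$, the contribution to $E\log(1+X)$ is at most $C\log D(\ell)/D(\ell)$.

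*The exceptional events.* Here $q\ge m^2\varphi$ gives

$$\log(1+X)\le C\big(\log(1/\ell)+|\log\Delta|+\log(1/|\zeta|)+\|y\|^2\big),$$

where the term in $\zeta$ is present only for $M=K$. Every fixed $L^s$ norm of the right side is $O(\log(1/\ell))$. By Hölder's inequality with $s=2K+2$, these events contribute $O(1/D(\ell))$. Finally, $m^2\le C\ell^K/D(\ell)$. $\square$

### From a decoder to the displacements

Let $T_i$ be the set of points whose $\mathbb R^{K+1}$ component is within $3\ell/2$ of site $i$ and whose $\mathbb R^n$ component has norm at least $\ell/2$. These sets are disjoint. A point within $\ell/10$ of $\Omega$ lies in $T_i$ exactly when it is within $\ell/10$ of a disc at site $i$. A set within Hausdorff distance $\varepsilon$ of $\Omega$ therefore reveals the occupied sites, and reveals each displacement to within $\ell/10$.

Now suppose that $W_\beta(\nu,\mu)\le\varepsilon$ in Model II. Estimate $d_i$ by the $\mathbb R^n$ component of a sample from $\nu$ conditioned on $T_i$, and arbitrarily if $\nu(T_i)=0$.

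An optimal coupling moves mass at most $(10/C_1)^\beta$ farther than $\ell/10$. Of this mass, let $s_i$ start on disc $i$ and let $s_i'$ end in $T_i$. The estimate errs by more than $\ell/10$ with probability at most $(s_i+s_i')/m$. The average of this bound over $i$ is at most $4(10/C_1)^\beta$, which is below $1/10$ for large $C_1$.

In Model II, either kind of decoder thus estimates some fixed $d_i$ to within $\ell/10$ with probability at least $0.8$.

### Bounds when $M\le K$

We use Fano's inequality in the following form [17]. If every fixed guess succeeds with prior probability at most $\pi_0$, then a decoder with success probability $p_s$ requires mutual information at least $p_s\log(1/\pi_0)-\log2$.

A ball of radius $\ell/10$ covers at most a fraction $10^{1-n}$ of the sphere of displacements. In Model I we have $\pi_0\le10^{1-n}/L$, so the information is at least $c(N+\log(1/\varepsilon))$. Lemma 5 then gives (a) for $M\le K$.

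In Model II we have $\pi_0\le10^{1-n}$, so the information is at least $cN$. This gives (b) for $M<K$.

### Bounds valid for every $M$

In Model II, tell the decoder all displacements other than $d_i$, which signals lie on which disc, and the $\mathbb R^K$ component of every signal. The data then reveal only $\Pi d_i$. Here $\Pi$ is an orthogonal projection that is independent of $d_i$ and has expected rank at most $JmM$.

If $JmM\le n/10$, Markov's inequality gives $\|\Pi d_i\|^2\le\ell^2/2$ with probability at least $4/5$. Given the data, the two signs of $(I-\Pi)d_i$ are equally likely. On this event they give displacements at least $\sqrt2\,\ell$ apart. The success probability is then at most $3/5$, a contradiction. Hence

$$J\ge c(N/M)\varepsilon^{-K}$$

for both kinds of decoder. This completes (b).

Finally, give all discs in Model II the same displacement, remove one at random, and share its mass equally among the others. Even given the signals themselves, the missing disc is uniform among the discs that contain no signal. If $J\le\frac12L\log L$, the coupon collector bound shows that there are at least two such discs with probability tending to one as $L\to\infty$. A decoder as in (a) therefore needs $J\ge c\varepsilon^{-K}\log(1/\varepsilon)$. Together with the previous bound, this gives (a) for $M>K$. $\blacksquare$
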